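# When No Small Summary Is Enough: The Limits of Private Rare Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, rare switching can be triggered from one stored bit. Zhou's Rayleigh-quotient rule tolerates private noise of bounded operator norm, but it stores a whole $d\times d$ matrix and loses a constant in the confidence widths. This note determines how much of each cost is necessary under the same noise assumption. For any constant loss in width, a rule with $o(d^2)$ bits of memory needs linearly many updates, as many as a clock that ignores the data, up to a constant factor. This holds even for randomized rules with unlimited computation. With $O(d^2)$ bits, $O(d\log T)$ updates suffice. Further, if $\rho$ is the ratio of the noise level to the regularizer, the loss in squared width can be lowered from $(1+\rho)^2/(1-\rho)^2$ to any constant above $1+4\rho$. Below that threshold, exponentially many updates in $d$ are necessary.

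## 1 The Problem

Let $V_1=\lambda I$ and $V_{t+1}=V_t+x_tx_t^\top$, where $x_t\in\mathbb R^d$ and $\|x_t\|\le L$. A rarely switching learner updates its policy in round 1 and in a few later rounds. Write $\tau_t$ for the last update up to and including round $t$. The regret analysis asks for
$$V_t\preceq\kappa V_{\tau_t}\quad\text{for all }t\in[T],\tag{1}$$
or equivalently $\|x\|_{V_{\tau_t}^{-1}}\le\sqrt\kappa\,\|x\|_{V_t^{-1}}$ for all $x$.

The determinant rule of [APS11] achieves (1) with at most $1+\Gamma_T/\log\kappa$ updates, where
$$\Gamma_T:=d\log\Big(1+\frac{TL^2}{\lambda d}\Big)\ge\log\frac{\det V_T}{\det V_1}.$$
It needs almost no memory. If $L^2\le\lambda$ and $\kappa\ge2$, the integer $\lfloor\log_\kappa\det V_t\rfloor$ rises by at most one per round. So it is enough to store its parity and update when the parity changes.

A private learner sees only $\widetilde V_t=V_t+E_t$, with $E_t$ symmetric. This sequence need not be monotone, which breaks the determinant argument [CZ22]. Zhou [Zho26a] instead updates when $\widetilde V_t\npreceq\alpha\widetilde V_{\tau_{t-1}}$, and Sarmasarkar [Sar26] uses a criterion of the same kind. Zhou's only assumption on the noise is
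$$\|E_t\|\le\eta\quad\text{for all }t,\qquad\rho:=\eta/\lambda\le1/2,\tag{2}$$
where $\|\cdot\|$ is the operator norm. With $c_\rho=(1+\rho)/(1-\rho)$ and $\alpha>c_\rho$, he obtains (1) for $\kappa=c_\rho\alpha$ with $O(1+\Gamma_T)$ updates.

The stored bit has thus become a matrix, and $\kappa$ must now exceed $c_\rho^2$. *Could a better statistic than the determinant do the job with little memory, and how small can $\kappa$ be?*

We work in the model of that theorem, with $0<L^2\le\eta$.

- An *instance* is a sequence $(x_t,E_t)_{t\le T}$, fixed in advance, that satisfies $\|x_t\|\le L$ and (2).
- A *rule with $S$ bits* carries a state in $\{0,1\}^S$ between rounds. In round $t$ it reads its state, the index $t$, the exact matrix $\widetilde V_t$, and a free random string shared by all rounds. Its decision and its next state are arbitrary measurable functions of these.
- A rule is *$\kappa$-safe* if, on every instance, (1) holds with probability at least $2/3$.

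A *standard Gaussian matrix* is a $d\times d$ matrix $Z$ with independent $N(0,1)$ entries. It satisfies $\Pr(\|Z\|>2\sqrt d+s)\le e^{-s^2/2}$ [DS01]. A *contraction* is a matrix of operator norm at most one.

## 2 The Memory Bound

**Theorem 1.** *Fix $\rho\in(0,1/2]$ and $\kappa>1+4\rho$. There are $c_1,c_2,d_0>0$, depending only on $\rho$ and $\kappa$, such that the following hold.*

*(i) Some deterministic $\kappa$-safe rule uses at most $c_2d^2$ bits and makes at most $1+c_2\Gamma_T$ updates.*

*(ii) Let $d\ge d_0$ and $T\ge1000\,\kappa d\lambda/L^2$. Every $\kappa$-safe rule with at most $c_1d^2$ bits has an instance on which its expected number of updates is at least*
$$\frac{TL^2}{1000\,\kappa\lambda}.$$

**Remark.** A clock that updates every $\lceil(\kappa-1)\lambda/L^2\rceil$ rounds is $\kappa$-safe and uses no memory. So for $\kappa\ge2$, part (ii) is tight up to an absolute constant: the first $c_1d^2$ bits buy essentially nothing. The memory threshold $\Theta(d^2)$ has no logarithmic gap and does not depend on $T$. Part (ii) also covers the comparison of private widths in [Zho26a], because $\widetilde V_t\preceq\alpha\widetilde V_{\tau_t}$ implies (1) with $\kappa=c_\rho\alpha$.

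The lower bound rests on a claim about Gaussian chains. We state it now and prove it in Section 3.

Given matrices $C=(C_1,\dots,C_N)$ with $\|C_j\|<1$, define
$$G_j=G_{j-1}C_j+Z_j(I-C_j^\top C_j)^{1/2},\qquad j\in[N],\tag{3}$$
where $G_0,Z_1,\dots,Z_N$ are independent standard Gaussian matrices. Each $G_j$ is then standard Gaussian. An *$S$-bit reader* computes states $M_0=f_0(G_0)$ and $M_j=f_j(M_{j-1},G_j)$ in $\{0,1\}^S$, and accepts or rejects according to $M_N$.

Fix $\zeta\in(0,1/8)$, and put $r=1-4\zeta$ and $b=\lfloor d/(2N)\rfloor$. Let $\Pi_0,\dots,\Pi_N$ be the projections onto disjoint blocks of $b$ coordinates. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $g\in\mathbb R^d$, set
$$B_j=\Pi_{j-1}-\Pi_j,\qquad w_j=\frac{B_jg}{\sqrt b},\qquad\chi(g)=\prod_{i=0}^N\phi\Big(\frac{\|\Pi_ig\|^2/b-1}{\zeta}\Big).$$

The *quiet chain* is (3) with $C_j=rI$. The *planted chain* draws an independent $g$ with density proportional to $\chi(g)e^{-\|g\|^2/2}$, and then uses $C_j=r(I-w_jw_j^\top)$.

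**Claim 2.** *For every $N$ and $\zeta$ there is $c>0$ such that, for all large $d$, the acceptance probabilities of any reader with at most $cd^2$ bits on the two chains differ by at most $1/10$.*

By averaging over the random string, the claim also holds for randomized readers.

**Proof of Theorem 1(i).** Define $\epsilon>0$ by $e^{3\epsilon}(1+4\rho)=\kappa$. Put $U_t=\widetilde V_t+\eta I$, so that
$$V_t\preceq U_t\preceq V_t+2\eta I\preceq2V_t.$$
For positive definite $A,A'$, let $\operatorname{dist}(A,A')$ be the least $s$ with $e^{-s}A\preceq A'\preceq e^sA$. This is a metric, and it is invariant under congruence. Fix a maximal $\epsilon$-separated set $\mathcal N$ for it.

At an update time $\tau$, choose $A\in\mathcal N$ with $\operatorname{dist}(A,U_\tau)\le\epsilon$. Update next at the first $t$ with
$$U_t-2\eta I\npreceq e^{2\epsilon}A.\tag{4}$$
As long as (4) does not occur,
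$$V_t\preceq2\eta I+e^{3\epsilon}(V_\tau+2\eta I)\preceq\kappa V_\tau.$$
So the rule is safe. If $V_t\preceq e^\epsilon V_\tau$, then $U_t-2\eta I\preceq e^\epsilon U_\tau\preceq e^{2\epsilon}A$, and there is no update. Since $V_t\succeq V_\tau$, the true determinant therefore grows by a factor above $e^\epsilon$ between consecutive updates. This gives at most $1+\Gamma_T/\epsilon$ updates.

It remains to store $A$. Put $R=\log(4\kappa)+\epsilon$. In the ball of radius $2R$ around $I$, all matrices have norm at most $e^{2R}$, and $\epsilon$-separated points differ by at least $\epsilon e^{-2R}$ in operator norm. By volume comparison and congruence, every ball of radius $2R$ contains at most $(1+2e^{4R}/\epsilon)^{d^2}$ points of $\mathcal N$. We can thus color $\mathcal N$ greedily with that many colors, so that distinct points within distance $2R$ have different colors.

The rule stores only the color of $A$. When round $t$ begins, with $\tau=\tau_{t-1}$, we have
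$$V_\tau\preceq V_t\preceq V_{t-1}+L^2I\preceq2\kappa V_\tau.$$
Hence $\operatorname{dist}(U_t,A)\le R$, and $A$ is the only point of its color within distance $R$ of $U_t$. ∎

**Proof of Theorem 1(ii).** Take
$$N=\lceil100\kappa/\rho\rceil,\qquad\zeta=(42N^2)^{-2},\qquad\theta=\frac{\eta}{25d},\qquad\ell=\lceil\eta/L^2\rceil.$$
A positive rank-one increment of norm at most $\eta$ can be added to $V_t$ in $\ell$ rounds. Also $N\ell\le202\kappa\lambda/L^2$. Define
$$\Lambda=\sum_{i=0}^Ni\,\Pi_i,\qquad\Phi(G)=\lambda I+\theta\,G\Lambda G^\top.$$
Call a chain *regular* if $G_0,Z_1,\dots,Z_N$ all have norm at most $3\sqrt d$. This has probability $1-o(1)$ as $d\to\infty$.

A *window* is a run of $N\ell$ rounds in which the rule is shown $\Phi(G_1),\dots,\Phi(G_N)$, each for $\ell$ rounds. The true design matrix just before the window is $\Phi(G_0)$.

*What a window looks like.* In the quiet case let $O_j=I$. In the planted case let
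$$u_i=\frac{\Pi_ig}{\|\Pi_ig\|},\qquad O_j=I-(u_{j-1}-u_j)(u_{j-1}-u_j)^\top.$$
This $O_j$ is the reflection that swaps $u_{j-1}$ and $u_j$. On the support of $\chi$ we have $\|w_j-(u_{j-1}-u_j)\|\le\sqrt2\,\zeta$. In both cases, therefore, $\|C_j-O_j\|\le9\zeta$ and $\|I-C_j^\top C_j\|\le18\zeta$.

Put $H_j=O_1\cdots O_j$. Unrolling (3) on a regular chain gives
$$\|G_j-G_0H_j\|\le3\sqrt d\,N\big(9\zeta+\sqrt{18\zeta}\big)\le\sqrt d/N.$$
Since $\|\Lambda\|=N$, it follows that
$$\|\Phi(G_j)-\Phi(G_0H_j)\|\le7\theta d.\tag{5}$$
In particular, a regular quiet window satisfies (2) when no new data arrive.

In the planted case, $H_j$ sends $u_j$ to $u_0$, sends $u_{i-1}$ to $u_i$ for $i\le j$, and fixes the orthogonal complement of these vectors. With $z=G_0u_0$, this gives
$$\Phi(G_0H_j)=\Phi(G_0)+j\theta zz^\top-\theta\,G_0\Big(\sum_{i=1}^ju_iu_i^\top\Big)G_0^\top.\tag{6}$$
Let the true matrix grow by $\theta zz^\top/\ell$ in every round of the window. This is allowed because $\theta\|z\|^2\le9\theta d\le\eta$. While $\Phi(G_j)$ is shown, the true matrix is within $9\theta d$ of $\Phi(G_0)+j\theta zz^\top$. The last term of (6) also has norm at most $9\theta d$. Together with (5), the observation error is at most $25\theta d=\eta$. So a regular planted window satisfies (2) with this growth.

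*A planted window forces an update.* The vector $z$ is standard Gaussian and independent of $G_0\Lambda$, which has rank at most $d/2$. With probability $1-o(1)$, the component of $z$ orthogonal to the range of $G_0\Lambda$ has squared length at least $d/4$. Let $y$ be its unit direction. Then $y^\top\Phi(G_0)y=\lambda$, whereas at the end of the window
$$y^\top V_ty\ge\lambda+N\theta d/4=\lambda(1+N\rho/100)>\kappa\lambda.$$
So (1) fails unless the rule updates inside the window.

*The instance.* Draw $G_0$ conditioned on $\|G_0\|\le3\sqrt d$. In the first $1+dN\ell$ rounds, raise $V_t$ to $\Phi(G_0)$ along its eigenvectors, with $E_t=0$. After that no data arrive. Show $J$ quiet windows, where
$$J=\Big\lfloor\frac{T-1-dN\ell}{N\ell}\Big\rfloor\ge\frac{T}{2N\ell}.$$
All windows start from the same $G_0$ and use fresh matrices $Z_j$, conditioned on regularity. In any leftover rounds put $E_t=0$.

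From a $\kappa$-safe rule with $S$ bits we build a randomized reader with $S+1$ bits. It picks a uniform $i\in[J]$. From $G_0$ it simulates the rule up to the start of window $i$, sampling the earlier windows itself. (If $\|G_0\|>3\sqrt d$, it uses an arbitrary state.) It then supplies window $i$ from its input $G_1,\dots,G_N$, and accepts if the rule updates in that window.

On the planted chain, with probability $1-o(1)$, the simulated input is a prefix of a valid instance that requires an update in window $i$. This instance is independent of the rule's random string. The reader thus accepts with probability at least $2/3-o(1)$.

Take $c_1=c/2$, with $c$ from Claim 2. On the quiet chain the reader then accepts with probability at least $2/3-1/10-o(1)$. Conditioning on regularity changes this by $o(1)$. For large $d$, our random instance therefore produces at least
$$\frac J2\ge\frac{T}{4N\ell}\ge\frac{TL^2}{808\,\kappa\lambda}$$
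updates in expectation, and so does one of its realizations. ∎

## 3 The Hidden Swaps

Fix a reader, and let $P(C)$ be its acceptance probability on (3). This function is smooth where all $\|C_j\|<1$. Let $D_j$ be the $d\times d$ matrix of operators $\partial/\partial(C_j)_{ab}$, and put $K=\lceil\log_2d\rceil$. Claim 2 follows from the next estimate, whose proof closes the section.

**Claim 3.** *Fix $N$, $q\in(0,1)$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $d$ and every reader with $S\le cd^2$ bits. If $\max_j\|C_j\|\le q^4$ and $1\le k\le K$, then*
$$\big|\operatorname{tr}(F_1Q_1\cdots F_kQ_k)\,P(C)\big|\le(\varepsilon d)^k$$
*for all $F_1,\dots,F_k\in\{D_j,D_j^\top:j\in[N]\}$ and all constant real contractions $Q_1,\dots,Q_k$.*

**Proof of Claim 2.** Interpolate between the two chains by $C_j(s,g)=r(I-s\,w_jw_j^\top)$, for $s\in[0,1]$. On the support of $\chi$,
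$$\|C_j(s,g)\|\le r(1+2\zeta)\le1-2\zeta=:q^4.$$
Define a symmetric matrix of commuting operators,
$$\mathcal D=\frac r{2b}\sum_{j=1}^NB_j(D_j+D_j^\top)B_j.$$
For any smooth $f$ evaluated at $C(s,g)$, the chain rule gives
$$\partial_sf=-g^\top(\mathcal Df)g,\qquad\nabla_gf=-2s(\mathcal Df)g.\tag{7}$$

Expand $\mathcal D^k$ into $(2N)^k$ words and apply Claim 3 with $\varepsilon=1/(400N^2)$. Since $b\ge d/(4N)$, every contraction $Q$ satisfies
$$|\operatorname{tr}(Q\,\mathcal D^kP)|\le100^{-k},\qquad1\le k\le K.$$
In particular, the matrix $\mathcal D^kP$ has operator norm at most $100^{-k}$.

Now let $g\sim N(0,I)$ and $\omega_k=\mathbb E[\chi\,g^\top(\mathcal D^kP)g]$. Gaussian integration by parts and (7) give
$$\omega_k=\mathbb E[\chi\operatorname{tr}\mathcal D^kP]+\mathbb E[\nabla\chi^\top(\mathcal D^kP)g]-2s\,\omega_{k+1}.$$
We have $\|\nabla\chi\|=O(d^{-1/2})$, and with probability $1-o(1)$ both $\chi=1$ and $\nabla\chi=0$. For large $d$, this gives $\mathbb E\chi\ge1/2$ and $\mathbb E\|\nabla\chi\|\|g\|\le1$. Hence
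$$|\omega_k|\le2\cdot100^{-k}+2|\omega_{k+1}|\quad(k<K),\qquad|\omega_K|\le d\cdot100^{-K}.$$
Iterating,
$$|\omega_1|\le\sum_{k\ge1}50^{-k}+d\cdot50^{-K}\le\frac1{20}.$$
By (7), the derivative of $\mathbb E[\chi P(C(s,g))]$ in $s$ is $-\omega_1$. Integrate over $[0,1]$ and divide by $\mathbb E\chi$. ∎

**Proof of Claim 3.** We write the derivative as the expectation of a cyclic product of Gaussian matrices. We then reveal the factors in time order and track what the reader knows about the partial product.

*Step 1: the derivative as an expectation.* Put $p=\sqrt{1-q^2}$. Refine transition $j$ of (3) into
$$G_{j-1}\to Y^1\to Y^2\to Y^3\to Y^4\to G_j.$$
These five transitions have the form (3), with coefficients $qI,\ qI,\ q^{-4}C_j,\ qI,\ qI$. The law of $(G_0,\dots,G_N)$ is unchanged. Define
$$Z^1=\frac{G_{j-1}-qY^1}p,\quad Z^2=\frac{Y^1-qY^2}p,\quad Z^3=\frac{Y^4-qY^3}p,\quad Z^4=\frac{G_j-qY^4}p.$$
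A transition with coefficient $qI$ is reversible. So these are independent standard Gaussian matrices, independent of $(Y^2,Y^3)$. Set $X_j^a=Z^a+\mathbf iW^a$, where $\mathbf i=\sqrt{-1}$ and the $W^a$ are fresh standard Gaussian matrices.

Let $\mathcal W$ be obtained from $\operatorname{tr}(F_1Q_1\cdots F_kQ_k)$ by the substitutions
$$D_j\mapsto(X_j^1)^\top X_j^3,\qquad D_j^\top\mapsto(X_j^4)^\top X_j^2.$$
We claim that
$$\operatorname{tr}(F_1Q_1\cdots F_kQ_k)\,P(C)=(qp^2)^{-k}\,\mathbb E[\mathbf 1_{\rm accept}\,\mathcal W].\tag{8}$$

To see this, consider the density of one pair $(G_{j-1},G_j)$. Its Fourier transform at $(\Omega,\Omega')$ is
$$\exp\big(-\tfrac12\|\Omega\|_F^2-\tfrac12\|\Omega'\|_F^2-\langle\Omega^\top\Omega',C_j\rangle\big).$$
On this function $D_j$ acts as multiplication by $-\Omega^\top\Omega'$.

Next, $G_{j-1}=pZ^1+qpZ^2+q^2Y^2$ and $G_j=pZ^4+qpZ^3+q^2Y^3$. Independent standard normals $z,w$ satisfy $\mathbb E[(z+\mathbf iw)^ne^{\mathbf iaz}]=(\mathbf ia)^ne^{-a^2/2}$. So if we weight the law by a polynomial in $X_j^1,\dots,X_j^4$, the Fourier transform is multiplied by the value of that polynomial at
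$$(\mathbf ip\Omega,\ \mathbf iqp\Omega,\ \mathbf iqp\Omega',\ \mathbf ip\Omega').$$
Our two substitutions then become $-qp^2\Omega^\top\Omega'$ and its transpose. This proves the required identity for one pair and any monomial in $D_j,D_j^\top$.

The density of the whole chain is the product of the pair densities, times a factor that does not depend on $C$. The refinements are conditionally independent given $G_0,\dots,G_N$. Multiplying the identities for the pairs gives (8).

Renumber $X_j^a$ as $X_m$ with $m=4(j-1)+a\in[4N]$, and call $m$ its *layer*. Layers with $a\in\{1,2\}$ are *backward*, and the others are *forward*. Put
$$\widehat X_m=\frac{X_m}{6\sqrt d}\,\mathbf 1\{\|X_m\|\le6\sqrt d\},$$
and let $\widehat{\mathcal W}$ be $\mathcal W$ with each $X_m$ replaced by $\widehat X_m$. Some matrix is truncated with probability at most $8Ne^{-d/2}$, and $\mathbb E|\mathcal W|^2\le d^{O(k)}$. By Cauchy–Schwarz, for large $d$,
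$$\mathbb E\big|\mathcal W-(36d)^k\widehat{\mathcal W}\big|\le e^{-d/8}.\tag{9}$$

*Step 2: partial products.* The trace $\widehat{\mathcal W}$ is a cycle of $2k$ *letters*, each equal to some $\widehat X_m$ or its transpose. Between consecutive letters sits a *joint*, which is $I$ or some $Q_i$. The substitutions have three properties.

- Each $F_i$ contributes one backward letter and one forward letter of a later layer.
- Neighboring letters lie in different layers. Indeed, the first letter of each $F_i$ has $a\in\{1,4\}$ and the second has $a\in\{2,3\}$.
- Within a layer, either all letters are transposed or none is.

A *valley* is a letter whose two neighbors lie in later layers. Every valley is a backward letter. From one valley to the next, the layer number strictly rises and then strictly falls, which takes at most $8N$ steps. If layer $m$ contains $a_m$ valleys, then
$$\frac k{4N}\le\sum_ma_m\le k.\tag{10}$$

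After layer $m$, call the letters of later layers *open*, and let $n_m$ be their number. Temporarily replace by $I$ every joint that touches an open letter. Deleting the open letters cuts the cycle into $n_m$ arcs. The product along each arc is a contraction, equal to $I$ if the arc has no letters. Let $\mathcal T_m$ be the tensor product of these $n_m$ matrices, so that $\|\mathcal T_m\|_F^2\le d^{n_m}$. If $n_m=0$, set $\mathcal T_m=\widehat{\mathcal W}$ instead.

We can write $\mathcal T_m=\mathcal T_{m-1}\star\widehat X_m$, where $\star$ is linear in its first argument. It first restores the joints whose later neighbor lies in layer $m$, which multiplies some indices by contractions. It then contracts each letter of layer $m$ with the two adjacent indices.

Along the refined chain, the pair (current matrix, current memory) is a Markov chain. The memory changes on arrival at each $G_j$. Let $\Sigma_m^-$ and $\Sigma_m$ be this pair just before and just after the transition that defines $X_m$, and let $\Sigma_0=(G_0,M_0)$. Define
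$$\Psi_m=d^{-n_m}\,\mathbb E\big\|\mathbb E[\mathcal T_m\mid\Sigma_m]\big\|_F^2,\qquad\text{so that }\Psi_0=1.$$

Put $v=\mathbb E[\mathcal T_{m-1}\mid\Sigma_m^-]$. Given $\Sigma_m^-$, the tensor $\mathcal T_{m-1}$ is independent of $(X_m,\Sigma_m)$. The Markov property and Jensen's inequality give
$$\mathbb E[\mathcal T_m\mid\Sigma_m]=\mathbb E[v\star\widehat X_m\mid\Sigma_m],\qquad d^{-n_{m-1}}\mathbb E\|v\|_F^2\le\Psi_{m-1}.\tag{11}$$
If layer $m$ has no letters, then $\Psi_m\le\Psi_{m-1}$. The next two steps treat nonempty layers.

*Step 3: a backward layer gains a factor at each valley.* Fix $\delta\in(0,1)$ and suppose $S\le\delta^2d^2$. We show that, for large $d$,
$$\Psi_m\le\delta^{a_m}\Psi_{m-1}+2e^{-d}.\tag{12}$$

Suppose the layer has $a=a_m$ valleys and $a'$ other letters. Each valley has an empty arc on both sides. Each other letter has an empty arc on one side. These arcs are distinct, so $v=I^{\otimes(2a+a')}\otimes v^\circ$ for some tensor $v^\circ$.

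Up to the order of indices, $v\star\widehat X$ is $\widehat X^{\otimes a}$ tensored with the image of $v^\circ$ under a map of norm at most one. Since $n_m=n_{m-1}-a-a'$, any two realizations $(v,X)$ and $(v',X')$ satisfy
$$\frac{|\langle v\star\widehat X,\,v'\star\widehat X'\rangle|}{d^{n_m}}\le\Big(\frac{|\langle\widehat X,\widehat X'\rangle|}d\Big)^a\,\frac{\|v\|_F\|v'\|_F}{d^{n_{m-1}}}\le1.\tag{13}$$
Here the inner products are Hermitian. Take the two realizations to be conditionally independent given $\Sigma_m=(Y,M)$. By (11), $\Psi_m$ is at most the expectation of the left side of (13). So (12) follows once we show that
$$\Pr\big(|\langle\widehat X,\widehat X'\rangle|>\delta d\big)\le2e^{-d}.\tag{14}$$

Because the layer is backward, $X_m$ is independent of $Y$. Write $\pi(\cdot\mid\cdot)$ for conditional laws of $M$. Given $Y$, the law of $(X,X')$ on the event $M=u$ has density
$$\frac{\pi(u\mid Y,X)\,\pi(u\mid Y,X')}{\pi(u\mid Y)}$$
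with respect to the law of two independent copies of $X_m$. The values $u$ with $\pi(u\mid Y)<2^{-S}e^{-d}$ have total probability at most $e^{-d}$. The densities for the remaining values sum to at most $2^Se^d$.

For independent copies, condition on $X$ with $\|X\|\le6\sqrt d$. Then $\langle X,X'\rangle$ is a circular complex Gaussian of variance at most $72d^2$. Its modulus exceeds $36\delta d^2$ with probability at most $e^{-18\delta^2d^2}$. The probability in (14) is therefore at most
$$e^{-d}+2^Se^de^{-18\delta^2d^2}\le2e^{-d}.$$

*Step 4: a forward layer keeps part of the gain.* We show that, for large $d$,
$$\Psi_m\le4k\sqrt{\Psi_{m-1}}.\tag{15}$$

Put $n=n_{m-1}\le2k$, and let $u$ be $v$ with the joints for this layer restored. Then $\|u\|_F\le\|v\|_F$, and $u$ is an average of tensors of the form
$$\prod_{i\in\mathbb Z_n}R_i(\beta_i,\alpha_{i+1}),\qquad\|R_i\|\le1.\tag{16}$$
Here $(\alpha_i,\beta_i)$ is the pair of indices of the $i$th open letter in cyclic order.

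Because the layer is forward, $X_m$ is independent of $v$. Suppose the layer has $\nu$ letters. Dropping the truncation can only increase the norm, so Wick's formula for circular Gaussians gives
$$d^{-n_m}\,\mathbb E_{X_m}\|v\star\widehat X_m\|_F^2\le d^{\nu-n}\Big(\frac2{36d}\Big)^\nu\sum_\sigma\langle u,\sigma u\rangle\le d^{-n}\sum_\sigma|\langle u,\sigma u\rangle|.$$
The permutation $\sigma$ of $\mathbb Z_n$ permutes the $\nu$ index pairs of this layer and fixes the others.

Let $h(\sigma)$ be the number of $i\in\mathbb Z_n$ with $\sigma(i+1)\ne\sigma(i)+1$. Take two tensors of the form (16) and permute one by $\sigma$. Their inner product is a product of traces of contractions, with one trace for each cycle of the permutation
$$i\mapsto\sigma\big(\sigma^{-1}(i+1)-1\big).$$
This permutation has $n-h(\sigma)$ fixed points, so it has at most $n-h(\sigma)/2$ cycles. Each trace has modulus at most $d$. Average over the two tensors and combine with Cauchy–Schwarz. With $\psi=d^{-n}\|v\|_F^2$, we get
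$$d^{-n}|\langle u,\sigma u\rangle|\le\min\{\psi,\ d^{-h(\sigma)/2}\}\le\sqrt\psi\;d^{-h(\sigma)/4}.$$

At most $n^{2h+1}$ permutations have $h(\sigma)=h$. Indeed, $\sigma$ is determined by $\sigma(0)$, the $h$ break positions, and its value after each break. For large $d$ we have $4K^2d^{-1/4}\le1/2$, so
$$d^{-n}\sum_\sigma|\langle u,\sigma u\rangle|\le2k\sqrt\psi\sum_{h\ge0}(4k^2d^{-1/4})^h\le4k\sqrt\psi.$$
Now (11) and Jensen's inequality give (15).

*Step 5: combining the layers.* Let $A_m=a_1+\dots+a_m$, and let $\nu_m$ be the number of forward layers up to $m$. For large $d$ we have $2e^{-d}\le\delta^K$. Induction using (12) and (15) then gives
$$\Psi_m\le(4k)^m\,\delta^{A_m2^{-\nu_m}}.$$
By (10) and $4k\le4^k$,
$$\sqrt{\Psi_{4N}}\le\big(16^N\delta^{1/(8N4^N)}\big)^k.$$
Acceptance is a function of $\Sigma_{4N}$, so $|\mathbb E[\mathbf 1_{\rm accept}\widehat{\mathcal W}]|\le\sqrt{\Psi_{4N}}$. By (8) and (9), the derivative in the claim has modulus at most
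$$\Big(\frac{36\cdot16^N\delta^{1/(8N4^N)}}{qp^2}\,d\Big)^k+(qp^2)^{-k}e^{-d/8}.$$
Choose $\delta$ so that the fraction is at most $\varepsilon/2$, and take $c=\delta^2$. For large $d$, the total is at most $(\varepsilon d)^k$. ∎

## 4 The Width Threshold

Theorem 1(i) gives $O(1+\Gamma_T)$ updates for every $\kappa>1+4\rho$. This threshold is sharp even with unlimited memory.

**Theorem 4.** *Fix $\rho\in(0,1/2]$ and $1\le\kappa<1+4\rho$. There are $c_3,c_4,d_0>0$, depending only on $\rho$ and $\kappa$, such that the following hold for $d\ge d_0$ and $T\ge20d\eta/L^2$.*

*(i) Every $\kappa$-safe rule has an instance on which it makes at least $\min\{e^{c_3d},\,TL^2/(24\eta)\}$ updates in expectation.*

*(ii) If $\kappa>1+2\rho$, some deterministic $\kappa$-safe rule makes at most $e^{c_4d}(1+\Gamma_T)$ updates.*

*(iii) If $\kappa<1+2\rho$, the lower bound in (i) improves to $TL^2/(24\eta)$.*

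**Remark.** Take the usual choice $\lambda=2\eta$. The guarantee of [Zho26a] covers $\kappa>9$. We now know that $O(d\log T)$ updates suffice for every $\kappa>3$. For $2<\kappa<3$, the count can remain logarithmic in $T$, but it must be exponential in $d$. For $\kappa<2$, it must be linear in $T$. As $\rho\to0$ we have $c_\rho^2=1+4\rho+O(\rho^2)$, so Zhou's constant is optimal to first order.

**Proof.** Again let $\ell=\lceil\eta/L^2\rceil$.

For (i), choose $\eta'<\eta$ with $\lambda+4\eta'>\kappa\lambda$, and put $\xi=(\eta/\eta'-1)/2$. Random sampling and a union bound give $e^{\Omega(d)}$ unit vectors $u_j$ with $|\langle u_i,u_j\rangle|\le\xi$ for $i\ne j$.

Show the matrix $\bar V=(\lambda+\eta')I$ for an initial $1+2d\ell$ rounds. Then show windows of $4\ell$ rounds. Window $j$ shows $\bar V$ in its first half and $\bar V+2\eta'u_ju_j^\top$ in its second half. Stop when the vectors or the rounds run out, and show $\bar V$ afterwards. There is room for at least $TL^2/(16\eta)$ windows. These observations satisfy (2) if the true matrix rises to $(\lambda+2\eta')I$ in the initial rounds and then stays fixed.

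For each $i$, the observations up to the end of window $i$ have a second explanation. Let the true matrix initially rise only to
$$V^{(i)}=(\lambda+2\eta')I-2\eta'u_iu_i^\top,$$
and stay there until window $i$. During that period the error has norm at most $\eta'$ whenever $\bar V$ is shown. In the second half of a window $j<i$, the error is
$$-\eta'I+2\eta'(u_iu_i^\top+u_ju_j^\top),$$
which has norm at most $\eta'(1+2\xi)=\eta$.

In window $i$, let the true matrix be $V^{(i)}+s\,u_iu_i^\top$, with $s$ rising linearly from $0$ to $4\eta'$. In both halves the error has the form $-\eta'I+s'u_iu_i^\top$ with $0\le s'\le2\eta'$, so (2) still holds.

In this explanation, $u_i^\top V_tu_i$ rises from $\lambda$ to above $\kappa\lambda$ inside window $i$. A safe rule must update there with probability at least $2/3$. It sees the same observations in the first explanation, so summing over $i$ proves (i).

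For (ii), run the rule of Theorem 1(i) with factor $4$ in the background. Each of its updates is an update of ours and starts an epoch. In an epoch starting at $t_0$, put $A=U_{t_0}$. Then $A/2\preceq V_t\preceq4A$ throughout the epoch, and $\eta I\preceq A/2$.

Let $\epsilon=(\kappa-1-2\rho)/18$. Take an $\epsilon$-net of $\{y:y^\top Ay=1\}$ in the $A$-norm, of size at most $(3/\epsilon)^d$. Make an extra update whenever, for some net point $y$, the integer $\lfloor y^\top\widetilde V_ty/\epsilon\rfloor$ exceeds all its earlier values in the epoch. Since $0\le y^\top\widetilde V_ty\le5$, there are at most $(5/\epsilon)(3/\epsilon)^d$ extra updates per epoch.

For every $t$ and every net point $y$, some $s\le\tau_t$ satisfies $y^\top\widetilde V_ty\le y^\top\widetilde V_sy+\epsilon$. So $\Delta=V_t-V_{\tau_t}-2\eta I$ satisfies $y^\top\Delta y\le\epsilon$ on the net. Since $-A\preceq\Delta\preceq4A$, this extends to $\Delta\preceq9\epsilon A$. Therefore
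$$V_t\preceq(1+2\rho+18\epsilon)V_{\tau_t}=\kappa V_{\tau_t}.$$

For (iii), send no data and always show $(\lambda+\eta)I$. The same observations are valid if the true matrix gains $2\eta e_1e_1^\top$ during any one window of $2\ell$ rounds. Each of $\lfloor(T-1)/(2\ell)\rfloor$ disjoint windows must therefore contain an update with probability at least $2/3$. ∎

## 5 The Connection

Identity (6) explains why replacing the determinant by another function of the spectrum cannot help. Cycling eigenvectors through the levels $0,1,\dots,N$ raises one direction by $N$ and lowers $N$ other directions by one each. The spectrum does not change. Noise can supply all the decreases at once, because they lie in orthogonal directions. A similar use of many small shifts underlies entanglement embezzlement [vDH03]. Claim 2 shows that, with random directions and a little extra noise, the cycle is hidden from every small summary.

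The closest lower bounds we know concern linear sketches. Li and Woodruff [LW16] show that approximating the operator norm within a constant takes $\Omega(d^2)$ linear measurements. Gribelyuk et al. [GLWYZ25] extend this bound, and related bounds for testing positive semidefiniteness, to integer linear sketches. Theorem 1(ii) needs more in two respects. The state is an arbitrary function of the input, and it is revised while the change is taking place. The change must also be positive semidefinite, arrive in small steps, and end up large relative to the design matrix itself.

Several tools come from earlier work. Step 1 is a form of Price's differentiation identity [Pri58], written with the complex Gaussian representation of Hermite polynomials. The case $N=k=1$ of Claim 3 is close to the bounds of Hadar et al. [HLPS19] on estimating a correlation from a short message. Playing a short early message against later fresh randomness is the plan of the hidden matching lower bound [GKKRW07] and its sequential version [KK19]. In Theorem 1(i), storing a color is Witsenhausen's side-information coding [Wit76], and counting updates through the true determinant follows [Zho26a].

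## 6 The Reflection

Under assumption (2), the two main features of the Rayleigh-quotient rule are forced. A rule with few updates must remember about as much as a matrix, and it must allow a margin of $4\eta$. The coloring in Theorem 1(i) is not computationally efficient. Using (4) with $A=U_\tau$ gives the same width and update guarantees at the computational cost of Zhou's rule. We have not optimized $c_1$ or $d_0$.

Knowing only that the matrices come from an accurate private mechanism does not remove the hard instances. Suppose a private mechanism releases $\widehat V_t$ with error at most $\eta/4$ with high probability. Fix any instance with noise level $\eta/2$ and observations $\widetilde V_t^*$. Release $\widetilde V_t^*$ when $\|\widehat V_t-\widetilde V_t^*\|\le3\eta/4$, and release $\widehat V_t$ otherwise. This is postprocessing, so it is equally private. On the accuracy event it satisfies (2) for all data, and it reproduces the fixed observations on that instance's data.

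The lower bounds do not cover a rule tuned to one known noise distribution. Nor do they cover a rule that reads the raw vectors and privatizes the switching time itself, as the trace rule of [Zho26b] does. They show that any smaller trigger must use information beyond the accuracy guarantee (2).
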